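\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\title{\large\bf Matching the Worst-Case Transient of Edge-Based Synchronization,\\
up to a Constant, with Signed Multi-Hop Node Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask what is lost when incrementally output-feedback passive systems on a fixed, known, undirected graph are synchronized with one internal model per node instead of one per edge. With identical models and equal loop gain, the worst-case error energy of the best edge-based controller is proportional to the optimal Laplacian condition number $\kappa_*$. For the node-based controller of Bai and Shafi it is proportional to $\kappa_*^2$. We prove that on every connected graph the same node-based controller achieves $O(\kappa_*)$ if its weights may be negative and may reach four hops. The constant is absolute, but very large. On graphs of bounded degree, two hops suffice and the order is optimal. Neither negative weights nor extra hops suffice alone. For networks with a reference node, an explicit nonsymmetric one-hop design matches the edge-based worst case exactly. The construction also gives, on every connected graph, a bounded-range averaging iteration that has the square-root speedup of momentum methods and uses no memory.
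\end{abstract}

\section{Introduction}
Incremental passivity is a standard tool for synchronizing nonlinear systems by diffusive coupling~\cite{Stan}. When the agents are driven by different disturbances, the coupling is supplemented by internal models, and the designer must decide where to put them. B\"urger and De Persis~\cite{BP} placed one on each edge of the graph. Bai and Shafi~\cite{BS}, following the average consensus estimator of~\cite{BFL}, placed one at each node, between two copies of a Laplacian $L_I$. They pointed out the saving in states and left the comparison of performance open.

In both designs the control inputs sum to zero, however the controller is initialized. This is what allows the nominal motion to be recovered under disturbances of zero average, and what makes the estimator of~\cite{BFL} robust. The later node-based controller of Kim and De Persis~\cite{KP} avoids the second Laplacian but gives up this property: with identical models, an error in the sum of their initial states persists as a common input. Among designs that keep it, one can optimize the local dynamics for a given Laplacian spectrum~\cite{VS}, or run the edge-based controller on a sparsifier~\cite{Chu}, which leaves a constant number of models per node.

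In this paper, we start from the observation that the passivity argument of~\cite{BS} never uses the signs of the weights of $L_I$, because the loop contains only $L_I^2$. We ask whether $L_I$ can be chosen to act as a \emph{square root} of a Laplacian, so that one model per node performs like one per edge. We show that, in the worst case over disturbances and up to a constant, it can. Let $\kappa_*$ be the best condition number of a Laplacian with nonnegative weights. Every connected graph has a signed Laplacian of range four with condition number $O(\sqrt{\kappa_*})$. For bounded degree the range is two, and no controller of the same passive form and of bounded range does better in order, whatever its number of models. Signs alone are not enough: on binary trees, signed weights on the given edges gain at most a constant factor.

Negative weights have been used to tune consensus iterations~\cite{XB}, where the Laplacian must remain semidefinite. Indefinite Laplacians have been studied as a cause of instability~\cite{BD,ZB}. Ours are indefinite by design. The algebra behind them is Bj\"orck's scaling of the augmented least squares system~\cite{Bjorck}, which would ordinarily add a variable for every edge. Our contribution is to find room for these variables among the existing nodes of an arbitrary graph. For this we use the solution of the Kadison--Singer problem~\cite{MSS}.

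We next give an exact one-hop design for networks with a reference node, and apply our construction to distributed averaging. There the square-root speedup is usually obtained by adding memory or lifting the state space~\cite{OCR,Ols,DHN}, and it is impossible on a path with one state per node and one hop~\cite{OT}. We obtain it on every graph with one state per node and a bounded number of hops.

Section~\ref{sec:cost} computes the cost of the existing designs. Section~\ref{sec:main} contains the main result and the lower bounds. Section~\ref{sec:ex} gives explicit designs, Section~\ref{sec:avg} treats averaging, and Section~\ref{sec:con} concludes.

\textit{Notation}: $1_N$ is the vector of ones, $\Pi=I_N-\frac1N1_N1_N^T$, $\|\cdot\|$ is the spectral norm, and $X^+$ is the pseudoinverse of $X$. For an edge $e=(i,j)$, $b_e$ is the difference of the $i$th and $j$th unit vectors. For a graph or edge set $\Q$, $L_\Q=\sum_{e\in\Q}b_eb_e^T$, and $\mu(\Q)$ is its second smallest eigenvalue. The graph $\G^r$ joins the nodes at distance at most $r$ in $\G$. A \emph{signed Laplacian} on a graph is a matrix $\sum_e n_eb_eb_e^T$ with real weights on its edges. If $\ker K=\mathrm{span}\{1_N\}$, then $\kappa(K)$ is the ratio of the largest to the smallest nonzero singular value of $K$; otherwise $\kappa(K)=\infty$. We write $c(\cdot)$ for positive constants that depend only on their arguments.

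\section{Transient cost of internal model controllers}\label{sec:cost}
Let $\G$ be a connected undirected graph with $N\geq2$ nodes and edge set $E$. Node $i$ carries the SISO system
\begin{equation}\label{plant}
\dot x_i=f(x_i)+g(x_i)u_i,\qquad y_i=h(x_i),
\end{equation}
with $f,g$ locally Lipschitz and $h\in\mathcal C^1$. As in~\cite{BS}, there is a $\mathcal C^1$ function $S\geq0$ with $S(0)=0$ such that differences of solutions satisfy
\begin{equation}\label{iofp}
\dot S(\delta x)\leq-\gamma(\delta y)^2+\delta y\,\delta u .
\end{equation}
The input is $u_i=\bar u_i+\phi_i$, where $\dot\xi_i=A\xi_i$, $\phi_i=C\xi_i$, $A=-A^T$, and $(A,C)$ is observable.

We consider controllers with $m$ identical internal models,
\begin{equation}\label{ctrl}
\begin{aligned}
\dot\zeta&=(I_m\otimes A)\zeta+(K\otimes C^T)y,\\
\bar u&=-L_py-(K^T\otimes C)\zeta ,
\end{aligned}
\end{equation}
where $K\in\mathbb R^{m\times N}$ and $\ker K=\mathrm{span}\{1_N\}$. The weighted Laplacian $L_p$ is fixed, and its second smallest eigenvalue satisfies $\gamma+\mu_2>0$. Note that $1_N^T\bar u=0$. Taking $K=L_I$ gives the controller of~\cite{BS} with $B_i=C^T$ for all $i$. Taking for $K$ a weighted incidence matrix, so that $K^TK$ is a Laplacian, gives the edge-based architecture of~\cite{BP}.

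We measure the synchronization error by
\[
J=\int_0^\infty y^T(\gamma\Pi+L_p)y\,dt\geq(\gamma+\mu_2)\int_0^\infty|\Pi y|^2dt .
\]
Let $J^*(K)$ be the supremum of $J$ over all systems satisfying~\eqref{iofp} and all forward complete solutions with $x_1(0)=\dots=x_N(0)$, $\zeta(0)=0$ and $|\xi(0)|\leq1$.

\begin{proposition}\label{prop}
Every bounded closed-loop solution satisfies $\Pi y\to0$, and
\begin{equation}\label{cost}
2\|K\|^2J^*(K)=\kappa(K)^2 .
\end{equation}
\end{proposition}
\begin{proof}
We use the storage function of~\cite{BS}. Set $z=(K(K^TK)^+\otimes I)\xi$ and $\delta=\zeta-z$. Then $\dot z=(I_m\otimes A)z$ and $(K^T\otimes C)z=\Pi\phi$, so $\Pi u=-L_py-(K^T\otimes C)\delta$. For
\[
Z=\frac1{2N}\sum_{i,j}S(x_i-x_j)+\frac12|\delta|^2
\]
we obtain
\begin{align*}
\dot Z&\leq-\gamma y^T\Pi y+y^T\Pi u+y^T(K^T\otimes C)\delta\\
&=-y^T(\gamma\Pi+L_p)y .
\end{align*}
Barbalat's Lemma gives the first claim. For the initial conditions in the definition of $J^*$,
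\begin{equation}\label{JZ}
J\leq Z(0)=\tfrac12\,\xi(0)^T\big((K^TK)^+\otimes I\big)\xi(0).
\end{equation}
Now take $\dot x_i=-\gamma x_i+u_i$, $y_i=x_i$ and $S=\frac12(\delta x)^2$. The bound on $\dot Z$ is then an equality, and $(\Pi x,\delta)$ obeys an autonomous linear system with $\delta$ in the range of $K\otimes I$. If $\Pi x\equiv0$, then $K^T(I_m\otimes C)\delta\equiv0$, hence $(I_m\otimes C)\delta\equiv0$, and $\delta\equiv0$ by observability. LaSalle's principle gives $Z\to0$, so~\eqref{JZ} is an equality. Maximizing over $\xi(0)$ yields~\eqref{cost}.
\end{proof}

The internal model loop has transfer matrix $C(sI-A)^{-1}C^T\,K^TK$, so $\|K\|^2$ sets its gain. By~\eqref{cost}, $\kappa(K)^2$ is the \emph{cost} of a design at equal gain. Let $\kappa_*=\kappa_*(\G)$ be the infimum of $\kappa(L)$ over the Laplacians on $\G$ with nonnegative weights. The best edge-based cost is $\kappa_*$, and the best cost of the node-based design with nonnegative weights is $\kappa_*^2$.

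Every such $L$ satisfies $L\preceq\|L\|L_\G$. Hence, if the degrees are at most $\Delta$,
\begin{equation}\label{kmu}
1/\mu(\G)\leq\kappa_*\leq2\Delta/\mu(\G).
\end{equation}

\textit{Example 1: A cycle.} On a cycle of even length, equal weights are optimal by symmetry and convexity, and $\kappa_*=1/\sin^2(\pi/N)$. For $N=100$ the edge-based cost is about $1014$, and the node-based cost is about $1.03\times10^6$. Both designs use $100$ internal models.\hfill$\square$

\section{Main result}\label{sec:main}
We keep the node-based structure $K=L_I=L_I^T$ and enlarge the set of weights. A weight between nonadjacent nodes means that signals are forwarded without delay. Forwarding adds no states.

\begin{theorem}\label{thm:main}
Let $\G$ be connected.

a) If the degrees are at most $\Delta$, there is a signed Laplacian $L_I$ on $\G^2$ with $\kappa(L_I)^2\leq c(\Delta)\,\kappa_*(\G)$.

b) For arbitrary degrees, there is a signed Laplacian $L_I$ on $\G^4$, with at most $c_0$ nonzero entries per row, such that $\kappa(L_I)^2\leq c_0\,\kappa_*(\G)$. Here $c_0$ is an absolute constant.
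\end{theorem}

The next theorem shows that a) has the optimal order, and that it needs both the signs and the second hop.

\begin{theorem}\label{thm:low}
In a) and b), let the degrees of $\G$ be at most $\Delta$.

a) If $K$ has any number of rows, each supported on a set of diameter at most $r$, then $\kappa(K)^2\geq\kappa_*/c(\Delta,r)$.

b) If a signed Laplacian $L_I$ on $\G^r$ is semidefinite, in particular if its weights are nonnegative, then $\kappa(L_I)^2\geq\kappa_*^2/c(\Delta,r)$.

c) There are trees $\G$ of maximum degree three, with $\kappa_*$ arbitrarily large, such that every signed Laplacian on $\G$ has $\kappa(L_I)^2\geq(\kappa_*/72)^2$.
\end{theorem}

We prove Theorem~\ref{thm:main} in four steps. We construct $L_I$ on graphs in which some nodes can play the role of edges. We show that all sufficiently sparse graphs are of this kind. We then pass from bounded degree to sparse graphs, and from arbitrary to bounded degree.

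\subsection{The weights}
A \emph{relay structure} on a graph $\Q$ divides the nodes into \emph{anchors} and \emph{relays}. Each relay $j$ is assigned two anchors $s_j,t_j$, possibly equal, within distance two of $j$. For an anchor $i$ we put $s_i=i$. We require that each edge $(u,v)$ with $s_u\neq s_v$ is \emph{served} by some relay $j$, meaning that $\{s_u,s_v\}=\{s_j,t_j\}$.

Given such a structure and $\epsilon>0$, we define a signed Laplacian on $\Q^2$ by
\begin{multline}\label{LI}
y^TL_Iy=\sum_{j\ \mathrm{relay}}\big[(\epsilon+1)(y_j-y_{s_j})^2\\
+(\epsilon-1)(y_j-y_{t_j})^2\big].
\end{multline}

\begin{lemma}\label{lem:root}
Let $\Q$ be connected, with degrees at most $\Delta$ and a relay structure. Put $\Delta_2=\Delta^2+1$ and $\epsilon^2=\mu(\Q)/(4\Delta\Delta_2)$. Then $\kappa(L_I)^2\leq c(\Delta)/\mu(\Q)$.
\end{lemma}
\begin{proof}
Since $\mu(\Q)\leq2\Delta$, we have $\epsilon\leq1/2$. The \emph{cell} $U_i=\{v:s_v=i\}$ of an anchor has at most $\Delta_2$ nodes, so two cells are joined by at most $\Delta\Delta_2$ edges. For a vector $\alpha$ indexed by the anchors, let $\tilde\alpha_v=\alpha_{s_v}$ for each node $v$, and $(D\alpha)_j=(\alpha_{t_j}-\alpha_{s_j})/2$ for each relay $j$. Every edge between cells is served, so $\tilde\alpha^TL_\Q\tilde\alpha\leq4\Delta\Delta_2|D\alpha|^2$. Therefore
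\begin{equation}\label{D}
|D\alpha|\geq\epsilon|\Pi\tilde\alpha| .
\end{equation}
The distance from $\alpha$ to the constant vectors is at most $|\Pi\tilde\alpha|$. Thus $\ker D$ consists of the constants, and the nonzero singular values of $D$ are at least $\epsilon$.

Define $Ty=(\alpha,\rho)$, where $\alpha$ is the restriction of $y$ to the anchors and $\rho_j=y_j-(y_{s_j}+y_{t_j})/2$. The two differences in~\eqref{LI} equal $\rho_j\pm(D\alpha)_j$, so
\[
L_I=2\,T^TXT,\qquad X=\begin{pmatrix}\epsilon D^TD&D^T\\ D&\epsilon I\end{pmatrix}.
\]
By the singular value decomposition of $D$, the matrix $X$ is orthogonally similar to a direct sum of one zero, some scalars $\epsilon$, and blocks
\[
X_\sigma=\begin{pmatrix}\epsilon\sigma^2&\sigma\\ \sigma&\epsilon\end{pmatrix},\qquad\sigma\geq\epsilon .
\]
These satisfy
\[
\|X_\sigma^{-1}\|=\frac{\|X_\sigma\|}{|\det X_\sigma|}
\leq\frac{\sigma+\epsilon\max\{1,\sigma^2\}}{(1-\epsilon^2)\sigma^2}\leq\frac{8}{3\epsilon}.
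\]
By Ostrowski's theorem~\cite[Thm.~4.5.9]{HJ}, the $k$th eigenvalue of $T^TXT$ is the $k$th eigenvalue of $X$ times a number in $[\|T^{-1}\|^{-2},\|T\|^2]$. So $L_I$ has a simple zero eigenvalue, and its other eigenvalues have modulus at least $\frac34\epsilon\|T^{-1}\|^{-2}$. The absolute row and column sums of $T^{-1}$ and $L_I$ are at most $c(\Delta)$, and so are their norms. Hence $\kappa(L_I)\leq c(\Delta)/\epsilon$.
\end{proof}

\subsection{Sparse graphs have relay structures}
Call a graph \emph{sparse} if each of its subgraphs with $k\geq1$ nodes has fewer than $\frac{15}{14}k$ edges. Such graphs can be built from leaves and long paths, a familiar fact in the theory of sparse graphs~\cite{NO}.

\begin{lemma}\label{lem:relay}
Every sparse graph has a relay structure.
\end{lemma}
\begin{proof}
We construct one in which each relay $j$ is labelled \emph{settled} or \emph{waiting}. A settled relay is adjacent to $s_j$. A waiting relay has exactly one neighbor $u$, this neighbor is not waiting, and $s_j=t_j=s_u$. Waiting relays serve no edge. We first show that such a structure survives two operations.

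\textit{Attaching a new leaf $v$ to $u$.} If $u$ is not waiting, it is within distance one of $s_u$, and we make $v$ waiting with $s_v=t_v=s_u$. If $u$ is waiting, we make $v$ an anchor, reset $s_u=v$, and keep $t_u$. Then $u$ is settled and serves its old edge.

When a pendant path is grown in this way, its tip is alternately waiting and an anchor. If the path has at least two new nodes and its tip is waiting, the node before the tip is an anchor.

\textit{Joining $u$ to $w$, possibly with $u=w$, by a path with five new nodes.} Grow a pendant path with two nodes from $u$, and then one with three nodes from $w$. If both tips would be anchors, use lengths three and two instead, which makes both tips waiting. Now join the tips $v$ and $v'$, named so that $v$ is waiting. If $v'$ is an anchor, reset $s_v=v'$ and keep $t_v$, as above. If $v'$ is waiting, then $v$ is adjacent to $s_v$ and $v'$ to $s_{v'}$. We label both settled and reset $t_v=s_{v'}$, which is within distance two of $v$. Then $v$ serves the new edge.

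We now use induction on the number of nodes, treating components separately. An isolated node is an anchor. On a cycle, we place anchors at spacings of two or three. Each relay $j$ takes an adjacent end of its gap as $s_j$ and the other end as $t_j$.

Any other connected sparse graph has a leaf or five consecutive nodes of degree two. Otherwise it would consist of $k\geq1$ nodes of degree at least three, joined by $p\geq3k/2$ paths with at most four interior nodes each. It would have at most $k+4p\leq14p/3$ nodes, and its edges would outnumber its nodes by $p-k\geq p/3$, contradicting sparsity. We remove the leaf or the five nodes, use the induction hypothesis, and put them back.
\end{proof}

\subsection{From bounded degree to sparse graphs}
We use the following theorem~\cite[Thm.~1.4]{MSS}. If $v_1,\dots,v_k$ are independent, finitely supported random vectors with $\sum_i\mathbb E\,v_iv_i^T\preceq I$ and $\mathbb E|v_i|^2\leq\eta$, then
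\begin{equation}\label{mss}
\textstyle\sum_iv_iv_i^T\preceq(1+\sqrt\eta)^2I
\end{equation}
with positive probability. The statement in~\cite{MSS} assumes that the expected sum equals $I$; adding short deterministic vectors gives this form. Using it to select one member from each of many groups is an idea found, for example, in~\cite{BL}.

\begin{lemma}\label{lem:sparse}
A connected graph $\G$ with degrees at most $\Delta$ has a sparse spanning subgraph $\Q$ with $L_\G\preceq c(\Delta)L_\Q$.
\end{lemma}
\begin{proof}
In this proof, Laplacians act on $1_N^\perp$. Call two distinct edges \emph{close} if they have endpoints within distance $60$. Each edge is close to at most $c(\Delta)$ others. So the close pairs can be divided into $\ell=\ell(\Delta)$ classes, each consisting of disjoint pairs. Put $\theta=4^{-\ell}/50$, and choose $M=M(\Delta)>0$ so large that $\log(1+M)\leq\frac{31}{30}\log(1+M\theta)$.

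Let $F\subseteq E$ maximize
\[
\log\det(L_\G+ML_F)-|F|\log(1+M\theta),
\]
and set $R_0=L_\G+ML_F$. Adding an edge $e$ to $F$ multiplies the determinant by $1+Mb_e^TR_0^{-1}b_e$. By maximality,
\begin{equation}\label{lev}
b_e^TR_0^{-1}b_e\leq\theta\qquad\text{for all }e\in E\setminus F .
\end{equation}
Next, let $F'\subseteq F$ have all its endpoints in a set of $k$ nodes, and put $R'=R_0-ML_{F'}$. Since $R'\succeq L_\G\succeq L_{F'}$ and $L_{F'}$ has rank at most $k-1$, we have $\det R_0/\det R'\leq(1+M)^{k-1}$. By maximality this ratio is at least $(1+M\theta)^{|F'|}$. Thus
\begin{equation}\label{dens}
|F'|\leq\tfrac{31}{30}(k-1).
\end{equation}

We now thin out $E_0=E\setminus F$. We find sets $E_0\supseteq E_1\supseteq\dots\supseteq E_\ell$ such that $E_i$ contains no pair of the $i$th class and
\[
R_i:=(1+M)L_F+L_{E_i}\succeq4^{-i}R_0 .
\]
Given $E_{i-1}$, choose one edge $e$ uniformly and independently from each pair of the $i$th class contained in $E_{i-1}$. The vectors $\sqrt2R_{i-1}^{-1/2}b_e$ have expected outer products summing to at most $I$. By~\eqref{lev}, their squared lengths are at most $2\cdot4^{i-1}\theta\leq1/25$. By~\eqref{mss}, some outcome $Y$ satisfies $2L_Y\preceq1.44R_{i-1}$. For $E_i=E_{i-1}\setminus Y$ we get $R_i\succeq0.28R_{i-1}$, as required.

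Let $\Q$ have edge set $F\cup E_\ell$. Then $(1+M)L_\Q\succeq R_\ell\succeq4^{-\ell}L_\G$. To check sparsity, it suffices to consider a connected subgraph of $\Q$, say with $k$ nodes. Suppose it has two or more edges in $E_\ell$, and pick one endpoint of each. No two of these edges are close. So the balls of radius $30$ in the subgraph around the chosen nodes are disjoint, and each has at least $30$ nodes. In all cases, then, at most $1+k/30$ of its edges lie in $E_\ell$. With~\eqref{dens}, it has fewer than $\frac{16}{15}k<\frac{15}{14}k$ edges.
\end{proof}

\subsection{From arbitrary to bounded degree}
We need an inequality for a tree $\mathcal T$ with root $o$ and node weights $w_v\geq0$. Edges at the root have depth zero. If the total weight below each edge of depth $k$ is at most $\omega2^{-k}$, then
\begin{equation}\label{tree}
\textstyle\sum_vw_v(y_v-y_o)^2\leq2\omega\,y^TL_{\mathcal T}y .
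\end{equation}
Indeed, let $\mathcal E_k$ be the part of $y^TL_{\mathcal T}y$ coming from depth $k$, and expand $y_v-y_o$ along the path to the root. By the triangle inequality, the square root of the left side is at most $\sum_k(\omega2^{-k}\mathcal E_k)^{1/2}$. The Cauchy--Schwarz inequality gives~\eqref{tree}.

We also use~\cite[Cor.~3.5]{Chu}: there is an absolute constant $q$ such that every nonnegatively weighted graph, with Laplacian $L$, has a reweighted subgraph that is a union of $q$ forests and whose Laplacian satisfies $L/2\preceq\tilde L\preceq2L$.

\begin{lemma}\label{lem:deg}
For every connected $\G$, the graph $\G^2$ has a spanning subgraph $\G'$ with degrees at most $3q+1$ and $1/\mu(\G')\leq16(q+1)\kappa_*(\G)$.
\end{lemma}
\begin{proof}
Take a nonnegatively weighted $L$ on $\G$ with $\|L\|=1$ and $\kappa(L)\leq2\kappa_*$, and let $\tilde L$ be as above. Orient each forest towards its roots, so that each node has at most $q$ outgoing edges. Fix a node $o$, and give each in-neighbor the weight of its edge to $o$. These weights sum to at most $\|\tilde L\|\leq2$.

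We arrange the in-neighbors in a binary tree. The heaviest goes on top. The others are put, one at a time, into the lighter of two groups. The groups differ by at most the weight of the top node, so each has at most half of the total weight. We treat each group recursively, and attach the top node to $o$. The resulting tree satisfies~\eqref{tree} with $\omega=2$, and its edges belong to $\G^2$.

Let $\G'$ be the union of these trees over all $o$. Each node is the root of one tree and lies in at most $q$ others, so its degree is at most $3q+1$. Each edge lies in at most $q+1$ trees. Summing~\eqref{tree} gives $L/2\preceq\tilde L\preceq4(q+1)L_{\G'}$, and the claim follows.
\end{proof}

\subsection{Proofs of the theorems}
\textit{Proof of Theorem~\ref{thm:main}:} For a), take $\Q$ from Lemma~\ref{lem:sparse}. It is connected, and it has a relay structure by Lemma~\ref{lem:relay}. Lemma~\ref{lem:root} gives a signed Laplacian on $\Q^2\subseteq\G^2$ with $\kappa(L_I)^2\leq c(\Delta)/\mu(\G)$, and~\eqref{kmu} completes the proof. For b), apply the same argument to the graph $\G'$ of Lemma~\ref{lem:deg}. Its degrees are bounded by an absolute constant, and $(\G')^2\subseteq\G^4$.\hfill$\blacksquare$

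\textit{Proof of Theorem~\ref{thm:low}:} Let $X\succeq0$ be a signed Laplacian on $\G^r$. Its weights are at most $\|X\|$. Expanding each edge of $\G^r$ along a shortest path in $\G$ gives
\[
X\preceq\|X\|L_{\G^r}\preceq c(\Delta,r)\|X\|L_\G .
\]
With~\eqref{kmu}, this yields $\kappa(X)\geq\kappa_*/c(\Delta,r)$. Taking $X=K^TK$ proves a), and taking $X=\pm L_I$ proves b).

For c), start from an edge $e_0=(o,o')$ and four complete binary trees $Y_1,\dots,Y_4$ with $k$ nodes each. Join the roots of $Y_1,Y_2$ to $o$, and those of $Y_3,Y_4$ to $o'$. Then $N=4k+2$. Inequality~\eqref{tree} holds with unit weights and $\omega=N/2$. So $\mu(\G)\geq1/N$, and $\kappa_*\leq6N$ by~\eqref{kmu}.

Let $L_I=\sum_en_eb_eb_e^T$ have finite condition number. The vectors $b_e$ form a basis of $1_N^\perp$, so all $n_e$ are nonzero. For $v=\sum_e\tau_eb_e$ and $v'=\sum_e\tau'_eb_e$,
\[
v^TL_I^+v'=\textstyle\sum_e\tau_e\tau'_e/n_e .
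\]
Let $v$ be the indicator of $Y_1$ minus that of $Y_3$, and let $v'$ be the indicator of $Y_2$ minus that of $Y_4$. The flows $\tau$ and $\tau'$ share only the edge $e_0$, where both have modulus $k$. Since $|v||v'|=2k$ and $|n_{e_0}|\leq\|L_I\|$,
\[
\kappa(L_I)=\|L_I\|\,\|L_I^+\|\geq k/2\geq N/12\geq\kappa_*/72 .
\]
Applied to nonnegative weights, the same bound gives $\kappa_*\geq N/12$, which is unbounded.\hfill$\blacksquare$

The constant in Lemma~\ref{lem:sparse} is far too large for practical use, and we give no efficient algorithm for that step. Theorem~\ref{thm:main} should therefore be read as a statement about scaling. The step is unnecessary when $\G$ already has a relay structure, as trees, cycles and once-subdivided graphs do. The constant in a) is then polynomial in $\Delta$.

\section{Motivating example revisited, and networks with a reference}\label{sec:ex}
\subsubsection{The cycle}
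In Example 1, make every second node an anchor. Then~\eqref{LI} puts the weights $\epsilon+1$ and $\epsilon-1$ alternately on the edges of the cycle. A Fourier transform gives the eigenvalues
\[
2\epsilon\pm2\sqrt{\epsilon^2+(1-\epsilon^2)\sin^2(2\pi k/N)},\quad0\leq k<N/2 .
\]
Choose $\epsilon$ so that $(1-\epsilon^2)\sin^2(2\pi/N)=3\epsilon^2$. The nonzero eigenvalues then have modulus between $2\epsilon$ and $2+2\epsilon$, so the cost is at most $(1+1/\epsilon)^2$. For $N=100$ this is about $818$, compared with $1.03\times10^6$ for nonnegative weights and $1014$ for the edge-based design.

\subsubsection{A reference node}
A disturbance-free leader appears in a simulation in~\cite{BS}. We consider the version in which the leader, node $1$, runs with $u_1=0$. Let $\tilde y=(y_i-y_1)_{i\geq2}$, and let a hat denote deletion of the first row and column. The followers use~\eqref{ctrl} with $\tilde y$ and $\hat L_p$ in place of $y$ and $L_p$, and with an injective $K$. We assume $\gamma I+\hat L_p\succ0$.

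The proof of Proposition~\ref{prop} applies with the plant storage $\sum_{i\geq2}S(x_i-x_1)$. It shows that $\tilde y\to0$ along bounded solutions, and that the worst case of $\int_0^\infty\tilde y^T(\gamma I+\hat L_p)\tilde y\,dt$ is $1/(2\lambda_{\min}(K^TK))$. An edge-based design has $K^TK=\hat L$. If $K$ need not be symmetric, one model per follower attains the same worst case with no more gain.

\begin{theorem}\label{thm:lead}
Let $L$ be a Laplacian with positive weights $w_{ij}$ on a connected graph. There is a square matrix $K$ such that $(K\tilde y)_i$ depends only on the differences $y_i-y_j$ between follower $i$ and its neighbors, and
\[
K^TK\preceq\hat L,\qquad\lambda_{\min}(K^TK)=\lambda_{\min}(\hat L).
\]
\end{theorem}
\begin{proof}
We treat each component of the follower graph separately, so we may assume that $\hat L\succ0$ is irreducible. Its smallest eigenvalue $\lambda$ has a positive eigenvector $\psi$. Set $\psi_1=\tilde y_1=0$ and $d_{ij}=\max\{\psi_i-\psi_j,0\}$, and define
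\[
(K\tilde y)_i=\frac{\sum_jw_{ij}d_{ij}(\tilde y_i-\tilde y_j)}{\big(\sum_jw_{ij}d_{ij}^2\big)^{1/2}} .
\]
The denominator is positive because $\sum_jw_{ij}(\psi_i-\psi_j)=\lambda\psi_i>0$. Each edge enters at most one row. The Cauchy--Schwarz inequality therefore gives $|K\tilde y|^2\leq\tilde y^T\hat L\tilde y$, with equality at $\tilde y=\psi$. It follows that $K^TK\psi=\hat L\psi=\lambda\psi$.

When the nodes are ordered by $\psi$, the matrix $K$ is triangular, with positive diagonal and nonpositive off-diagonal entries. So $K^{-1}$, and hence $(K^TK)^{-1}$, is entrywise nonnegative. A positive eigenvector of a nonnegative matrix belongs to its spectral radius. Thus $\|(K^TK)^{-1}\|=1/\lambda$.
\end{proof}

Making a triangular factorization exact on one positive vector is the idea behind modified incomplete Cholesky factorization~\cite{Gus}. Here the vector is the slowest mode, and the factor is given by a local formula in it.

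\section{Design of memoryless averaging iterations}\label{sec:avg}
The controller of~\cite{BS} grew out of average consensus, and relay structures are useful there too. The iteration $y^+=(I-L)y$ with nonnegative weights has contraction factor at best $(\kappa_*-1)/(\kappa_*+1)$. Momentum~\cite{Polyak,OCR} replaces $\kappa_*$ by its square root, at the price of a second register at each node. We store the momentum in the disagreement within each cell instead.

\begin{theorem}\label{thm:avg}
There is an absolute constant $c_1$ with the following property. For every connected $\G$ there is a real $N\times N$ matrix $W$, with $W_{ij}=0$ for nodes more than $16$ hops apart, such that $W1_N=W^T1_N=1_N$ and the spectral radius of $W-\frac1N1_N1_N^T$ is at most $1-1/\sqrt{c_1\kappa_*(\G)}$.
\end{theorem}
\begin{proof}
Take the graph $\Q\subseteq\G^2$ and the relay structure from the proof of Theorem~\ref{thm:main}b), with $D$, $\epsilon$ and $U_i$ as in Lemma~\ref{lem:root}. Then $\epsilon^{-2}$ is at most an absolute constant times $\kappa_*$.

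The cell $U_i$ contains $|U_i|-1$ relays. We choose an orthonormal basis of the vectors supported on $U_i$, consisting of the normalized indicator and one zero-sum vector for each relay. Let $\alpha_i$ and $\rho_j$ now denote the coordinates of $y$ in these bases. Put $\bar D=\nu D\,\mathrm{diag}\{|U_i|^{-1/2}\}$, where the absolute constant $\nu\in(0,1]$ is small enough that $\|\bar D\|\leq1$. By~\eqref{D}, the kernel of $\bar D$ corresponds to $\mathrm{span}\{1_N\}$, and its nonzero singular values lie in $[\nu\epsilon,1]$.

With $\beta=1-\nu\epsilon$, define $W$ by
\[
\rho^+=\beta^2\rho+\bar D\alpha,\qquad\alpha^+=\alpha-\bar D^T\rho^+ .
\]
The singular value decomposition splits $W$ orthogonally into the identity on $\mathrm{span}\{1_N\}$, scalars $\beta^2$, and one $2\times2$ block for each nonzero singular value $\sigma$. This block has determinant $\beta^2$ and trace $1+\beta^2-\sigma^2\in[\beta^2,2\beta]$, so both its eigenvalues have modulus $\beta$.

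Finally, $W$ couples two nodes only if they share a cell or lie in $U_{s_j}\cup U_{t_j}$ for some relay $j$. Such nodes are within distance $8$ in $\Q$, and hence within distance $16$ in $\G$.
\end{proof}

On a path, $\kappa_*$ has order $N^2$, so the contraction factor is $1-\Omega(1/N)$. The $\Omega(N^2)$ lower bound of~\cite{OT} for one state per node thus depends on the restriction to nearest neighbors.

\section{Conclusions}\label{sec:con}
With identical models and nonnegative weights, moving the internal models from the edges to the nodes squares the worst-case transient cost. We have shown that signed weights of range four remove this loss on every connected graph, up to a constant. For bounded degree, range two suffices, and it is the least range that works in general for symmetric weights. With a reference node, nonsymmetric one-hop weights remove the loss exactly.

All of these designs use knowledge of the whole graph, and they match the edge-based controller in the worst case rather than for each disturbance. We leave open whether two hops suffice with a constant independent of the degree, and whether a nonsymmetric one-hop design achieves $O(\kappa_*)$ without a reference node.

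\end{document}
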